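# On the Best Possible Transformation in Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) can be run on a proxy variable and mapped to the target domain by a transform function. The known guarantees for this method are of first order in the stepsize. This paper determines how far the order can be raised by choosing the transform. Let $h$ be the stepsize divided by the variance of the proxy. Under a stability condition, every one-dimensional transform leaves a total variation bias of at least $ch^{3/2}$, even if it is tailored to the target, the gradient noise and the stepsize. In any dimension the same bound holds up to a factor $\sqrt{\log(e/h)}$, with an absolute constant. We construct transforms that attain the exponent $3/2$. They suppress the first-order errors of both the discretization and the gradient noise, without changing the update rule.

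## 1 Introduction

Langevin samplers move in Euclidean space, whereas many posterior distributions live on a constrained domain. Let $\pi_\theta$ be such a target, let $f$ map $\mathbb R^d$ onto its domain, and let $\rho=e^{-U}$ be the density that $f$ pushes forward to $\pi_\theta$. Yokoi, Otsuka and Sato (2019) studied change-of-random-variable (CoRV) SGLD,

$$x_{t+1}=x_t-\epsilon\big(\nabla U(x_t)+\xi_t\big)+\sqrt{2\epsilon}\,\eta_t,\qquad \theta_{t+1}=f(x_{t+1}),\tag{1}$$

where $\xi_t$ is the gradient error and $\eta_t$ is standard Gaussian. Their Theorem 4 gives a weak error $O(\epsilon)$ at a fixed time for Lipschitz transforms. Their experiments examine the long-run error and compare six transforms.

We ask how small the long-run error can be made by any choice of $f$. The freedom is large: in one dimension, every smooth positive density is the proxy of a given target under some transform. A lower bound therefore cannot rest on one hard potential. It must hold for all potentials, including those designed for the stepsize at hand.

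Earlier analyses fix the potential or take the worst case over a class. For a fixed potential, the leading bias follows from the expansion of Talay and Tubaro (1990). Vollmer et al. (2016) studied it for SGLD, and Ye et al. (2026a) proved an exact formula for its coefficient. That formula is the closest earlier result and motivates our construction, but it does not control potentials that vary with $\epsilon$. Pedrotti and Whalley (2026) and Paulin and Whalley (2026) proved first-order Wasserstein upper bounds for strongly convex potentials. The lower bounds of Wibisono (2018) and Chen et al. (2026) use particular targets.

Another line of work designs the geometry of the sampler. Hsieh et al. (2018) used mirror maps. Zhang et al. (2023) analyzed (1) for general transport maps and exact gradients, and left aside the general problem of optimizing the map. Cui et al. (2024) optimized the convergence rate in continuous time. Higher orders are available if the update rule itself is changed (Leimkuhler and Matthews, 2013; Ye et al., 2026b). Here it is always (1).

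**Contribution.** In terms of the normalized stepsize $h$ and condition number $\kappa$ defined in Section 2, we prove the following.

- Every one-dimensional transform has bias at least $ch/\sqrt\kappa$ (Theorem 1). Thus order one is optimal for a fixed transform, and no stable family of transforms exceeds order $3/2$. The bound extends to all dimensions up to a square root of a logarithm (Theorem 2). No convexity is assumed.
- The bound $h/\sqrt\kappa$ is attained up to a constant throughout $1\lesssim\kappa\lesssim1/h$, also with gradient noise (Theorem 3). The resulting time averages have mean squared error $O(N^{-3/4})$ after $N$ iterations (Theorem 4). The usual rate for SGLD is $O(N^{-2/3})$.

## 2 Review: change of random variable

This section fixes the setting. Let $\pi_\theta$ be a positive $C^1$ density on an open set $\Omega\subset\mathbb R^d$. A *transform* is a $C^2$ diffeomorphism $f:\mathbb R^d\to\Omega$. Its proxy density is

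$$\rho(x)=e^{-U(x)}=\pi_\theta(f(x))\,|\det Df(x)|.$$

As in SGLD (Welling and Teh, 2011), the gradient of $-\log\pi_\theta$ is observed with a centered error $\delta$. This error is drawn afresh at each step, independently of $\eta_t$, from a law that may depend on $\theta$. The proxy error is $\xi=Df(x)^\top\delta$. We write $P$ for the transition kernel of $x_t$ and $\mathbb E_x$ for expectation given the current state $x$.

**Assumption 1 (regular transform).** The potential $U$ is $C^2$, the density $\rho$ has a finite second moment, and for all $x$,

$$\|\nabla^2U(x)\|_{\rm op}\le L,\qquad \mathbb E_x\exp(|\xi|^2/L)\le e^d .$$

We call the stepsize *stable* if $\epsilon L\le1$. This is the usual restriction for a gradient step. It also keeps the gradient noise in one step from dominating the injected noise.

**Definition 1 (bias).** For an invariant probability measure $\mu$ of $P$, let

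$$\mathsf B=\sup_{|\phi|\le1}|\mu(\phi)-\rho(\phi)|.$$

Since $f$ is a bijection, $\mathsf B$ is twice the total variation distance between the stationary law of $\theta_t$ and $\pi_\theta$.

The number $\epsilon$ cannot be compared across transforms, because replacing $f(x)$ by $f(\lambda x)$ and $\epsilon$ by $\epsilon/\lambda^2$ leaves the chain $\theta_t$ unchanged. The next quantities $h$ and $\kappa$ are invariant under this rescaling.

**Definition 2 (normalized stepsize and condition number).**

$$v=\tfrac1d\operatorname{tr}\operatorname{Cov}(\rho),\qquad h=\epsilon/v,\qquad \kappa=Lv .$$

We always have $\kappa\ge1$ (Lemma 3), and stability means $\kappa h\le1$. The spectral gap of the proxy diffusion is at most $1/v$, as linear test functions show. Its relaxation time therefore spans at least $1/h$ iterations, which makes $1/h$ a measure of cost.

## 3 Lower bound

The bounds in this section hold for every target and every transform satisfying Assumption 1. Exact gradients are included. All proofs are in Appendix B.

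**Theorem 1 (lower bound in one dimension).** There are absolute constants $c,c_0>0$ with the following property. If $d=1$, Assumption 1 holds and $\epsilon L\le c_0$, then every invariant law satisfies

$$\mathsf B\ \ge\ c\,\frac h{\sqrt\kappa}\ \ge\ c\,h^{3/2}.$$

For a fixed transform, $\kappa$ is fixed and the bias is at least of first order. Gaining a factor $A$ over $h$ requires a condition number of order $A^2$, and stability limits $A$ to order $h^{-1/2}$.

The next theorem allows transforms that mix the coordinates arbitrarily, and it covers the whole stable range.

**Theorem 2 (lower bound in any dimension).** There is an absolute constant $c>0$ with the following property. If $d\ge1$, Assumption 1 holds and $\epsilon L\le1$, then every invariant law satisfies

$$\mathsf B\ \ge\ \frac{c\,h}{\sqrt{\kappa\log(e/h)}}\ \ge\ \frac{c\,h^{3/2}}{\sqrt{\log(e/h)}}.$$

Some restriction on $\epsilon L$ is necessary for a bound in terms of $h$ alone. Without one, a potential can hide part of its slope in a set that the chain almost never visits.

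**Proposition 1 (unstable transforms).** Let $d=1$, let $\Omega$ be an interval, and let the gradients be exact. For every $\epsilon\in(0,1)$ there are transforms with $v\in[1/2,3]$ and arbitrarily small bias. Each satisfies Assumption 1 with some finite $L$.

## 4 Optimal transform

We now construct transforms that attain Theorem 1. Let $\Omega$ be an interval and let $F$ be the distribution function of $\pi_\theta$.

**Assumption 2 (gradient error).** There is $S\ge1$ such that $\mathbb E\exp\big(\delta^2/(S\pi_\theta(\theta))^2\big)\le e$ at every $\theta$. The function

$$a(u)=\frac{\mathbb E[\delta^2\mid\theta]}{\pi_\theta(\theta)^2}\bigg|_{\theta=F^{-1}(u)},\qquad 0<u<1,$$

is continuous and has total variation at most $S^2$.

With exact gradients, every target satisfies this assumption. With Gaussian errors of constant variance, it holds for a normal law truncated to a bounded interval and for beta laws with both shapes at most one. In this section and its proofs, $c$, $C$ and $\asymp$ depend only on $S$.

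The following observation motivates the construction and is not used in the proofs. Put $s(x)=\mathbb E_x\xi^2$. The first-order bias of an observable is proportional to $\int\rho\,(U''+s)\,g''\,dx$, where $g$ solves its Poisson equation (Ye et al., 2026a). We would therefore like $\rho(U''+s)$ to be constant. On the whole line this is impossible, because its integral $\rho(U'^2+s)$ is finite and positive. On a bounded interval it is possible. For $s=0$, a solution is $\rho\propto\cos^2x$ on $(-\pi/2,\pi/2)$. We soften the endpoints of such a density over a width $w$.

For $w\in(0,1]$, let $J$ be a solution, positive on $(0,1)$, of

$$-J''+aJ=(J+w^2)^{-2},\qquad J(0)=J(1)=0,\tag{2}$$

as constructed in Appendix B.5. Define

$$u'(x)=J(u(x)),\qquad u(0)=\tfrac12,\qquad f_w=F^{-1}\circ u.\tag{3}$$

The proxy density is $\rho=J(u)$, and (2) becomes $\rho(U''+s)=\rho^2/(\rho+w^2)^2$.

### 4.1 Stability

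The transforms become less smooth as $w\to0$, but their diffusions do not slow down.

**Lemma 1 (regularity of $f_w$).** Under Assumption 2, $f_w$ is an increasing transform satisfying Assumption 1 with $L=C/w^2$. The variance $v$ and the spectral gap of the proxy diffusion both lie in $[c,C]$. If $\pi_\theta$ is bounded below, $f_w$ is Lipschitz uniformly in $w$.

In the last case, $f_w$ belongs to the Lipschitz class considered by Yokoi et al. (2019).

### 4.2 Stationary distribution

We use the Poisson equation method (Mattingly et al., 2010). To obtain estimates that remain uniform down to $w\asymp\sqrt\epsilon$, we solve the equation of the discrete chain. Put $\ell=(u(1-u)+w^3)^{1/3}$, regarded as a function of either $u$ or $x$.

**Lemma 2 (discrete Poisson equation).** Let $\epsilon\le cw^2$. Every measurable $\phi$ with $|\phi|\le1$ can be written as

$$\phi=\text{const}+(P-I)(g_1/\epsilon+g_2),$$

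where $g_1\in C^2$, $|g_1'|\le C\ell$, $|g_1''|\le C$ and $|g_2|\le C$.

**Theorem 3 (attainment).** Under Assumption 2, if $\epsilon\le cw^2$, then (1) with transform $f_w$ has a unique invariant law, and

$$\mathsf B\le C\epsilon w .$$

Take $w\asymp\kappa^{-1/2}$ and combine this with Theorem 1. For $C\le\kappa\le c/h$ we obtain

$$\inf\mathsf B\ \asymp\ h/\sqrt\kappa ,$$

where the infimum is over all transforms and stepsizes with normalized stepsize $h$ and condition number at most $\kappa$. At $\kappa=c/h$ the optimal bias is $\asymp h^{3/2}$. By comparison, an exactly Gaussian proxy with exact gradients has stationary variance $v/(1-h/2)$, and hence bias $\asymp h$.

The exponent is the same in every fixed dimension. Suppose the gradients are exact and $\pi_\theta$ is the image of the uniform law on $(0,1)^d$ under a $C^2$ diffeomorphism $T$. For $f(x)=T(u(x_1),\dots,u(x_d))$, the proxy coordinates evolve independently, so $\mathsf B\le Cd\,\epsilon w$. This matches the exponent in Theorem 2.

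### 4.3 Time averages

The smaller bias is not offset by a larger variance.

**Theorem 4 (mean squared error).** In the setting of Theorem 3, let $x_0=0$ and $|\phi|\le1$. For every $N\ge1$,

$$\mathbb E\Big(\frac1N\sum_{t=0}^{N-1}\phi(\theta_t)-\pi_\theta(\phi)\Big)^2\le C\Big(\epsilon^2w^2+\frac1{N\epsilon}\Big).$$

In particular, $w=N^{-1/8}$ and $\epsilon=cw^2$ give the bound $CN^{-3/4}$.

## 5 Conclusion

Stable transforms can raise the order of the total variation bias of CoRV SGLD from $1$ to $3/2$, and no further. In one dimension the trade-off with the condition number is determined up to constants. In higher dimensions the exponent is determined, while the logarithm and the dependence on $d$ remain open. The transforms $f_w$ use the target's distribution function and the noise variance, so they are extremal examples rather than a practical algorithm. The lower bounds show that even this information cannot give a higher order.

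## Appendix A: Standard results

**(S1) Lower and upper solutions** (De Coster and Habets, 2006). Consider $-J''=\Psi(u,J)$ on $[0,1]$ with zero boundary values. Suppose there are a $C^2$ subsolution and a larger $C^2$ supersolution, and $\Psi$ is continuous between them. Then a $C^2$ solution lies between them.

**(S2) Foster's criterion** (Meyn and Tweedie, 2009). Let $P$ be a kernel on $\mathbb R$. Suppose $P(x,\cdot)$ dominates a positive multiple of Lebesgue measure on $[0,1]$, uniformly for $x$ in each compact set. Suppose also that $\mathbb E_xx_1^2-x^2$ is bounded above, and is at most $-1$ outside a compact set. Then $P$ has a unique invariant law.

**(S3) Comparison** (Meyn and Tweedie, 2009). If $H,A_1,A_2$ are finite and nonnegative, $PH\le H-A_1+A_2$ and $\mu P=\mu$, then $\mu(A_1)\le\mu(A_2)$. Indeed,

$$\frac1n\sum_{j<n}P^j(A_1\wedge M)\le\frac Hn\wedge M+\frac1n\sum_{j<n}P^jA_2 .$$

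Integrate against $\mu$, then let $n\to\infty$ and $M\to\infty$.

**(S4) Cheeger's inequality on the line** (Bobkov and Houdré, 1997). If a density $\rho$ with distribution function $u$ satisfies $\rho\ge c\min(u,1-u)$, then its spectral gap is at least $c^2/4$.

## Appendix B: Proof

Write $D=\nabla U(x)+\xi$ and $Z=-\epsilon\xi+\sqrt{2\epsilon}\,\eta$. Let $\Gamma_tg(x)=\mathbb Eg(x+\sqrt{2t}\,\eta)$ be the heat semigroup. The notation $\nu(g;A)$ means $\int_Ag\,d\nu$.

### B.1 Lemma 3

**Lemma 3 (basic identities).** Under Assumption 1, the following hold.

(a) $\rho(\nabla U)=0$, $\kappa\ge1$ and $\mathbb E_x|\xi|^2\le Ld$. If $\epsilon L\le1$, then $\mathbb E_x|Z|^2\le3\epsilon d$.

(b) The function $V=U+\frac d2\log\frac L{2\pi}$ satisfies $V\ge|\nabla U|^2/(2L)$.

(c) If $\mu$ is invariant, then $\mu(Pg-g)=0$ for bounded $g$. The same holds for Lipschitz $g$ if $\mu(|\nabla U|)<\infty$.

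(d) If $g$ is smooth with bounded derivatives of orders $1$ to $4$, and $G=\Gamma_\epsilon g$, then

$$\rho(Pg-g)=-\int_0^\epsilon t\,\rho(\Delta^2\Gamma_tg)\,dt+\int\rho\;\mathbb E_x\big[G(x-\epsilon D)-G(x)+\epsilon D\cdot\nabla G(x)\big]dx.\tag{4}$$

*Proof.* (a) Center $\rho$. Integration by parts gives $\rho(\nabla U)=0$, $\rho(x\cdot\nabla U)=d$ and $\rho(|\nabla U|^2)=\rho(\Delta U)\le Ld$. By Cauchy–Schwarz, $d^2\le vd\cdot Ld$. The noise bounds follow from Jensen's inequality.

(b) Integrate $\rho(x+z)\ge\rho(x)\exp(-\nabla U(x)\cdot z-L|z|^2/2)$ over $z$.

(c) The bounded case is invariance. For Lipschitz $g$, truncate its values and use dominated convergence, since $|x_1-x_0|$ is integrable in stationarity.

(d) We have $Pg(x)=\mathbb E_xG(x-\epsilon D)$ and $\rho(\nabla U\cdot\nabla G)=\rho(\Delta G)$. It remains to integrate $\partial_t[(1-t\Delta)\Gamma_tg]=-t\Delta^2\Gamma_tg$ over $[0,\epsilon]$. ∎

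### B.2 Proof of Theorem 1

Rescale so that $L=1$. Then $v\ge1$ and $\epsilon\le c_0\le1/16$, and we must prove $\mathsf B\ge c\epsilon v^{-3/2}$. All constants are absolute.

*Step 1: the one-step defect.* Let $k_t$ be the density of $\mathcal N(0,\frac18+2t)$. Put

$$\bar k=\frac2{\epsilon^2}\int_0^\epsilon t\,k_t\,dt,\qquad r(m)=\int\bar k(z)\rho(m+z)\,dz .$$

Then $r$ is a smooth positive probability density that vanishes at infinity. By Lemma 3(b), $r<1$. For $\zeta\sim k_0$, define

$$g_m(x)=\mathbb E(x-m-\zeta)_+,\qquad W(m)=2\epsilon^{-2}\rho(Pg_m-g_m).$$

Let $\langle\cdot\rangle$ denote expectation when $z$ has density $\bar k(z)\rho(m+z)/r(m)$ and $D$ is drawn at the state $m+z$. Since $(\Gamma_tg_m)''=k_t(\cdot-m)$, identity (4) and Taylor's formula give

$$W=-r''+r\langle D^2R\rangle,\qquad R=\frac2{\bar k(z)}\int_0^1(1-t)\,k_\epsilon(z-t\epsilon D)\,dt.\tag{5}$$

Differentiating $r$ gives

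$$r'/r=-\langle D\rangle,\qquad r''/r=\langle U'^2-U''\rangle=\langle D^2\rangle-\langle\xi^2+U''\rangle\ge\langle D^2\rangle-2.\tag{6}$$

*Step 2: a differential inequality.* Call $m$ *flat* if $|r'(m)|\le5r(m)$. We claim that at every flat point,

$$|U'(m)|\le9,\qquad \frac34\frac{r'^2}r-r''\le W\le3r.\tag{7}$$

The law of $z$ is a mixture of densities proportional to $\exp(-U(m+z)-z^2/(2b))$ with $b\le1/4$. Let $\sigma^2$ be the second moment of one component. Integration by parts and $|U''|\le1$ give

$$1=\sigma^2/b+\mathbb E[zU'(m+z)]\ge3\sigma^2-|U'(m)|\sigma .$$

Hence $\sigma\le1+|U'(m)|/3$, and the same bound holds for $\langle|z|\rangle$. By (6), $|U'(m)|\le5+\langle|z|\rangle$. It follows that $|U'(m)|\le9$.

Consequently $|\log(\rho(m+z)/\rho(m))|\le9|z|+z^2/2$. Also $\bar k(z)\le Ce^{-2z^2}$, and $\bar k\ge c$ on $[-1,1]$. So the density of $z$ is at most $Ce^{-z^2}$. Since $|D|\le9+|z|+|\xi|$, we obtain $\langle e^{c(z^2+D^2)}\rangle\le C$.

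Comparing each Gaussian density in (5) with $k_0(z)$ gives $|\log R|\le C\epsilon(1+z^2+D^2)$. For small enough $c_0$, therefore,

$$\langle R^{-1}\rangle\le\tfrac43,\qquad\langle D^2R\rangle\le\langle D^2\rangle+1 .$$

The first bound and Cauchy–Schwarz give $\langle D\rangle^2\le\frac43\langle D^2R\rangle$. Now (5) and (6) yield (7).

*Step 3: the defect is large somewhere.* Let $\omega$ be the supremum of $W$ over the flat points. By (7), $\omega\le3$. Applying (7) at a maximizer of $r$ shows that $\omega\ge0$. We claim that

$$r(m)\ge4\omega/25\quad\Longrightarrow\quad m\text{ is flat}.\tag{8}$$

Suppose $r'(m)<-5r(m)$; the other sign is symmetric. Let $m_0$ be the last zero of $r'$ to the left of $m$, which exists because $r$ vanishes at $-\infty$. Let $m_*\in(m_0,m)$ be the first point where $r'=-5r$. On $[m_0,m_*]$ all points are flat and $r'\le0$, so

$$\big(r'^2r^{-3/2}\big)'=2r'r^{-3/2}\Big(r''-\frac34\frac{r'^2}r\Big)\le\big(4\omega r^{-1/2}\big)'.$$

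Integration gives $25r(m_*)\le4\omega$. Since $r(m)<r(m_*)$, this proves (8).

In particular $\omega>0$. Otherwise (7) and (8) would make the probability density $r$ convex on $\mathbb R$.

Let $M=\max r<1$. We show that $\omega\ge M^3$. This is clear if $\omega\ge M$. If $\omega<M$, then (7) and (8) give $r''\ge-\omega$ wherever $r\ge M/2$. Thus $r\ge M/2$ within distance $\sqrt{M/\omega}$ of a maximizer, and $1\ge M^{3/2}\omega^{-1/2}$, as required.

The variance of $r$ is at most $v+1/4\le2v$. Chebyshev's inequality gives $M\ge cv^{-1/2}$, and so

$$\omega\ge cv^{-3/2}.\tag{9}$$

*Step 4: a bounded test function.* Choose a flat point $m_1$ with $W(m_1)\ge0.9\,\omega$. By (7), $r(m_1)\ge0.3\,\omega$. Let $m_2>m_1$ be the first point with $r(m_2)=\omega/6$. By (8), all of $[m_1,m_2]$ is flat, and hence $W(m_2)\le\omega/2$. The bounded function $\psi=g_{m_1}-g_{m_2}$ therefore satisfies

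$$\rho(P\psi-\psi)\ge\epsilon^2\omega/5 .$$

Let $t$ be the distance from $x$ to $[m_1,m_2]$. Then $|\psi'(x)|\le e^{-4t^2}$ and $|U'(x)|\le9+t$. The segment from $x$ to $y=x-\epsilon U'(x)$ stays at distance at least $(t/2-1)_+$ from the interval. Hence $|\psi(y)-\psi(x)|\le C\epsilon$. Since $|\psi''|\le C$ and $Z$ is centered, we also have $|\mathbb E_x\psi(y+Z)-\psi(y)|\le C\epsilon$.

Thus $\|P\psi-\psi\|_\infty\le C\epsilon$. By Lemma 3(c),

$$\epsilon^2\omega/5\le(\rho-\mu)(P\psi-\psi)\le C\epsilon\mathsf B .$$

Together with (9), this proves the theorem. ∎

### B.3 Proof of Theorem 2

Translate and rescale so that $\rho$ is centered and $v=1$. Then $\epsilon=h$ and $1\le L=\kappa\le1/\epsilon$. All constants are absolute.

*Step 1: a convex function grows in one step.* Let $R=100\sqrt d$ and $g(x)=\sqrt{R^2+|x|^2}$. Direct differentiation gives

$$|\nabla g|\le1,\qquad \frac{R^2}{g^3}I\preceq\nabla^2g\preceq\frac1RI,\qquad \Delta g=\frac{d-1}g+\frac{R^2}{g^3}.$$

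Since $|\Delta g^{-p}|\le p(d+p+2)R^{-p-2}$, we also have $|\Delta^2g|\le18d^2/R^3$.

From $\rho(\nabla U)=0$ we get $|\nabla U(x)|\le L(|x|+\sqrt d)$. For $|x|\le R$, the segment from $x$ to $x-\epsilon\nabla U(x)$ therefore lies in the ball of radius $3R$. On that ball, Jensen's inequality shows that $G=\Gamma_\epsilon g$ satisfies

$$\nabla^2G\succeq R^2(10R^2+2\epsilon d)^{-3/2}I\succeq11^{-3/2}R^{-1}I .$$

Next, integration by parts gives

$$\rho\big(\nabla U\cdot x\,(1-|x|^2/R^2)_+\big)\ge d-(d+2)d/R^2\ge d/2 .$$

By Cauchy–Schwarz, $\rho(|\nabla U|^2;|x|\le R)\ge d/4$.

Since $G$ is convex, the last integrand in (4) does not increase when $D$ is replaced by its mean, and it remains nonnegative. Keeping only $|x|\le R$, we obtain

$$\rho(Pg-g)\ge\frac{\epsilon^2}2\Big(\frac{11^{-3/2}d}{4R}-\frac{18d^2}{R^3}\Big)\ge c\epsilon^2\sqrt d.\tag{10}$$

On the other hand,

$$|Pg-g|\le\epsilon|\nabla U|+\frac{\mathbb E_x|Z|^2}{2R}\le\epsilon\big(|\nabla U|+\sqrt d\big).\tag{11}$$

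To compare $\rho$ with $\mu$, we must control large gradients under both laws.

*Step 2: tails under $\rho$.* The ball $\{|x|^2\le de^t\}$ has volume at most $(2\pi e^{1+t})^{d/2}$, and its complement has $\rho$-mass at most $e^{-t}$. On $\{V>dt\}$ we have $\rho\le e^{-dt}(L/2\pi)^{d/2}$. Hence, for $t\ge0$,

$$\rho(V>dt)\le\min\big\{1,\ e^{-t}+(Le^{1-t})^{d/2}\big\}\le2\sqrt{eL}\,e^{-t/2}.$$

Let $A\ge16$ be a constant to be chosen. No constant below depends on $A$ until it is fixed. Put

$$\Lambda=A\log(e/\epsilon),\qquad q=d\Lambda,\qquad\tau=e^{-\Lambda/16}.$$

We have $\sqrt{eL}\le e^{\Lambda/4}$. Integrating the tail bound and using Lemma 3(b) gives

$$\rho(V>q)\le2\tau,\qquad\rho(|\nabla U|^2;V>q)\le CLd\tau.\tag{12}$$

*Step 3: tails under $\mu$.* Let $\Phi$ vanish on $(-\infty,4q]$. Let $\Phi'$ rise linearly from $0$ to $1$ on $[4q,8q]$ and equal $1$ afterwards. Put $H=\Phi(V)$. By Lemma 3(b), $\nabla H$ is Lipschitz with constant $L+16Lq/(4q)=5L$.

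For $y=x-\epsilon\nabla U(x)$, stability gives $V(y)\le V(x)-\frac\epsilon2|\nabla U(x)|^2$. Hence $H(y)\le H(x)$. If $V(x)>16q$, then $V(x)-\frac\epsilon4|\nabla U(x)|^2\ge V(x)/2>8q$, and so

$$H(y)\le H(x)-\tfrac\epsilon4|\nabla U(x)|^2 .$$

For every $x$, adding the noise gives $\mathbb E_xH(y+Z)\le H(y)+8\epsilon Ld$.

A better bound holds when $V(x)\le q$. In that case, smoothness and Lemma 3(b) give

$$V(y+Z)\le2V(y)+L|Z|^2\le2q+|Z|^2/\epsilon .$$

Moreover $|Z|^2/\epsilon\le2|\xi|^2/L+4|\eta|^2$, so $\mathbb E_xe^{|Z|^2/(16\epsilon)}\le e^{d/8}2^{d/2}\le e^d$. Therefore

$$\mathbb E_xH(y+Z)\le\mathbb E_x(|Z|^2/\epsilon-2q)_+\le16e^{d-q/8}\le16\tau .$$

Combining these cases,

$$PH\le H-\tfrac\epsilon4|\nabla U|^2\mathbf 1_{V>16q}+8\epsilon Ld\,\mathbf 1_{V>q}+16\tau .$$

By (12), $\mu(V>q)\le\mathsf B+2\tau$. Thus (S3) gives $\mu(|\nabla U|^2;V>16q)\le CLd(\mathsf B+\tau/\epsilon)$. By Cauchy–Schwarz and (12),

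$$(\mu+\rho)(|\nabla U|;V>16q)\le C\sqrt{Ld}\,(\mathsf B+\tau/\epsilon).\tag{13}$$

*Step 4: conclusion.* On $\{V\le16q\}$ we have $|\nabla U|\le\sqrt{32Ld\Lambda}$. With (13), this shows that $\mu(|\nabla U|)<\infty$, so $\mu(Pg-g)=0$. Now (10), (11) and (13) give

$$c\epsilon^2\sqrt d\le(\rho-\mu)(Pg-g)\le C\epsilon\sqrt{Ld\Lambda}\,\mathsf B+C\sqrt{Ld}\,\tau .$$

Since $\sqrt L\,\tau\le\epsilon^{-1/2}(\epsilon/e)^{A/16}$, a large absolute $A$ makes the last term at most half of the left side. Hence $\mathsf B\ge c\epsilon/\sqrt{L\Lambda}$. ∎

### B.4 Proof of Proposition 1

The kernel $P_*$ of $x\mapsto(1-\epsilon)x+\sqrt{2\epsilon}\,\eta$ has the unique invariant law $\gamma=\mathcal N(0,(1-\epsilon/2)^{-1})$.

Divide $[-n,n]$ into intervals of length $1/n$. Inside each, place a smooth bump with the same sign and integral as $-\epsilon x/2$ on that interval. Let $b_n$ be the sum of the bumps. Make their supports so short that

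$$\int\big(\mathbf 1_{b_n\ne0}+|b_n|^{1/2}\big)dx\le1/n .$$

Let $\rho_n\propto\exp(-x^2/2-\int_0^xb_n)$. It is the proxy of the transform obtained by composing $F^{-1}$ with its distribution function, and it satisfies Assumption 1 for some $L$. By dominated convergence, $\rho_n\to\gamma$ in $L^1$, and the variances converge to a number in $(1,2)$.

By (S2) and (S3), the chain has an invariant law $\mu_n$ with a finite second moment. Its density is at most $(4\pi\epsilon)^{-1/2}$. Stationarity gives

$$\mu_n(|x|^{1/2})\le\sqrt{1-\epsilon}\;\mu_n(|x|^{1/2})+\mu_n(|b_n|^{1/2})+2,$$

so the laws $\mu_n$ are tight. Also $\|\mu_n-\mu_nP_*\|_1\le2\mu_n(b_n\ne0)\to0$. Every weak limit is thus invariant for $P_*$ and equals $\gamma$. By Scheffé's lemma, $\mu_nP_*\to\gamma$ in $L^1$. Hence $\|\mu_n-\rho_n\|_1\to0$. ∎

### B.5 Proof of Lemma 1

The function $a$ extends continuously to $[0,1]$, and $0\le a\le S^2$. Put $p=u(1-u)$ and $J_0=\ell^2-w^2$. Then $J_0\asymp p/\ell$, and

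$$-\ell^4J_0''=\tfrac29+\tfrac49p+\tfrac43w^3\in\big[\tfrac29,2\big].$$

Since $\ell^6\le2$, the function $J_0/(2+2S^2)$ is a subsolution of (2), and $5J_0$ is a supersolution. By (S1), there is a solution $J$ with

$$J\asymp p/\ell,\qquad J+w^2\asymp\ell^2,\qquad|J''|\le C\ell^{-4}.\tag{14}$$

Multiplying (2) by $J$ and integrating gives $\int J'^2du\le C\int p^{-2/3}du\le C$.

Write $[\,\cdot\,]$ for the total variation of a function; it is the same in the variables $u$ and $x$. The function $K=J'^2-2/(J+w^2)$ satisfies $K'=2aJJ'$. At a maximizer of $J$ we have $J'=0$ and $J\ge c$. It follows that

$$\|K\|_\infty+[K]+[J]\le C,\qquad|J'|\le C/\ell.\tag{15}$$

The function $J$ is Lipschitz, positive on $(0,1)$ and zero at the endpoints. Hence $u$ in (3) is an increasing diffeomorphism from $\mathbb R$ onto $(0,1)$, and $f_w$ is a transform. We have

$$\rho=J,\qquad U'=-J',\qquad U''=-JJ'',\qquad f_w'=J/\pi_\theta(f_w),\qquad s=aJ^2,$$

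where primes on $J$ refer to $u$. Therefore

$$|U'|\le C/\ell,\qquad|U''|\le C/\ell^2,\qquad\mathbb E_xe^{\xi^2/C}\le e.\tag{16}$$

Since $J\ge cp$, the law $\rho$ has exponential tails, and by (S4) its spectral gap is at least $c$. Since $\rho\le C$, we have $v\ge c$. The gap is at most $1/v$, so both quantities lie in $[c,C]$. Finally, $\ell\ge w$ gives $L=C/w^2$, and the formula for $f_w'$ gives the Lipschitz claim. ∎

### B.6 Proof of Lemma 2

Put $\beta=\sqrt\epsilon/w\le1$. By (16), $\mathbb E_x|D|^j\le Cw^{-j}$ for $j\le3$. For bounded $\chi$ we have $\|(\Gamma_t\chi)'\|_\infty\le t^{-1/2}\|\chi\|_\infty$, and hence

$$\|P\chi-\Gamma_\epsilon\chi\|_\infty\le C\beta\|\chi\|_\infty .$$

Fix an integer $n\ge1$ and let $\psi=\Gamma_{n\epsilon}\phi$. Telescoping gives

$$\phi=\psi-(P-I)\sum_{j<n}P^j\phi+O(n\beta)\tag{17}$$

in the supremum norm. Here $|\psi|\le1$ and $|\psi'|\le(n\epsilon)^{-1/2}$.

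Define $g$ by $g(0)=0$ and

$$\rho(x)g'(x)=\int_{-\infty}^x(\psi-\rho(\psi))\,\rho .$$

Then $g''-U'g'=\psi-\rho(\psi)$. The integral is at most $2\min(u,1-u)$ in absolute value, so (14) gives $|g'|\le C\ell$. By (16),

$$|g''|\le C,\qquad|g'''|=|\psi'+U''g'+U'g''|\le(n\epsilon)^{-1/2}+C/w .$$

The increment of the chain has mean $-\epsilon U'$, second moment $2\epsilon+O(\epsilon\beta^2)$ and third absolute moment $O(\epsilon^{3/2})$. Taylor's formula yields

$$(P-I)g/\epsilon=\psi-\rho(\psi)+O(n^{-1/2}+\beta).\tag{18}$$

The implied constants in (17) and (18) do not depend on $n$. Choose $n$ large, and then require $\beta$ to be small, so that the two errors sum to at most $1/2$. This gives the stated representation up to a remainder of supremum norm at most $1/2$. Apply the same argument to the remainder repeatedly, and sum the geometric series. ∎

### B.7 Lemma 4

**Lemma 4 (one-step error of $f_w$).** Let $\epsilon\le w^2$.

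(a) If $g\in C^2$, $|g'|\le\ell$ and $|g''|\le1$, then $|\rho(Pg-g)|\le C\epsilon^2w$.

(b) If $g$ is measurable and $|g|\le1$, then $|\rho(Pg-g)|\le C\epsilon^{3/2}$.

*Proof.* Put $Y=J/(J+w^2)\in[0,1]$. Equation (2) gives

$$\rho\,(U'^2+s)=\rho''+Y^2,\qquad\rho''=JK+2Y+aJ^3-Y^2 .$$

By (14) and (15),

$$|\partial_uY|\le Cw^2\ell^{-5},\qquad|\partial_u(JJ'^3)|+J'^4\le C\ell^{-4}.$$

Moreover $\int_0^1\ell^{-k}du\le Cw^{3-k}$ for $k=4,5$. Consequently,

$$[Y]+[\rho'']+\rho(|U'|)\le C,\qquad\int\ell\,|dY|\le Cw,\qquad[\rho U'^3]+\rho(U'^4)\le\frac Cw\le\frac C{\sqrt\epsilon}.\tag{19}$$

Identity (4) remains valid in both cases. Its proof only requires $\rho((1-t\partial_x^2)\Gamma_tg)\to\rho(g)$ as $t\downarrow0$. This holds in (a) because $g''$ is bounded, and in (b) because $\rho''\in L^1$.

In (4), integrate the first term by parts twice, and expand the second term to third order. We have $\mathbb E_xD^3=U'^3+3U's+\mathbb E_x\xi^3$. Integrating the term $\int\rho U'^3G'''$ by parts once and using (19), we obtain

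$$\rho(Pg-g)=\frac{\epsilon^2}2\int Y^2G''dx+\int_0^\epsilon t\int\rho''\,(G-\Gamma_tg)''\,dx\,dt+\mathcal R,\tag{20}$$

$$|\mathcal R|\le C\big(\epsilon^{5/2}\|G''\|_\infty+\epsilon^3\|G'''\|_\infty+\epsilon^{7/2}\|G''''\|_\infty\big).$$

Boundary terms vanish here and below, because $\rho,\rho',\rho'',\rho U'^3$ and $Y$ tend to zero at infinity.

In case (a), $\|G^{(2+j)}\|_\infty\le C\epsilon^{-j/2}$, so $|\mathcal R|\le C\epsilon^{5/2}$. The middle term in (20) is also $O(\epsilon^{5/2})$, because $\|(\Gamma_\epsilon-\Gamma_t)\rho''\|_1\le C\sqrt\epsilon\,[\rho'']$. Finally, $|G'|\le\ell+\sqrt{2\epsilon}\le3\ell$, so

$$\Big|\int Y^2G''dx\Big|\le2\int|G'|\,|dY|\le Cw .$$

Since $\sqrt\epsilon\le w$, this proves (a).

In case (b), $\|(\Gamma_tg)^{(j)}\|_\infty\le Ct^{-j/2}$, so $|\mathcal R|\le C\epsilon^{3/2}$. One integration by parts and (19) give

$$\Big|\int Y^2G''dx\Big|\le C\epsilon^{-1/2},\qquad\Big|\int\rho''(\Gamma_tg)''dx\Big|\le Ct^{-1/2}.$$

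Substitution in (20) proves (b). ∎

### B.8 Proof of Theorem 3

By (14), $J'(0)>0>J'(1)$. Hence $U'$ is bounded and $xU'(x)\to\infty$ as $|x|\to\infty$. We have

$$\mathbb E_xx_1^2-x^2\le-2\epsilon xU'(x)+C\epsilon.\tag{21}$$

The Gaussian noise gives the minorization required in (S2). There is therefore a unique invariant law $\mu$.

By Lemma 3(c), the constant in Lemma 2 equals $\mu(\phi)$. Integrating that representation against $\rho$ and applying Lemma 4 gives

$$|\rho(\phi)-\mu(\phi)|\le\epsilon^{-1}|\rho(Pg_1-g_1)|+|\rho(Pg_2-g_2)|\le C(\epsilon w+\epsilon^{3/2})\le C\epsilon w .$$

Taking the supremum over $\phi$ proves the theorem. ∎

### B.9 Proof of Theorem 4

We first show that $xU'(x)\ge-C$, uniformly in $w$. By (14), $cp\le J\le Cp^{2/3}$. By (2), $J$ is therefore concave on an interval $[0,u_1]$, where $u_1\in(0,1/2)$ depends only on $S$. There is also $u_0\in(0,u_1)$, depending only on $S$, such that $J<J(u_1)$ on $[0,u_0]$. Concavity gives $J'>0$ on $[0,u_0]$. The same argument gives $J'<0$ on $[1-u_0,1]$. Thus $xU'\ge0$ in these two ranges, while $x$ and $U'$ are uniformly bounded between them.

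Now (21) gives $\mathbb Ex_N^2\le CN\epsilon$. Apply Lemma 2 to $\phi\circ f_w$, and put $g=g_1/\epsilon+g_2$. Then

$$\sum_{t<N}\big(\phi(\theta_t)-\mu(\phi\circ f_w)\big)=g(x_N)-g(0)-\sum_{t<N}\big(g(x_{t+1})-Pg(x_t)\big).$$

We have $|g(x)-g(y)|\le C(|x-y|/\epsilon+1)$. Hence $g(x_N)-g(0)$ has second moment at most $CN/\epsilon$. The last sum is a martingale whose increments have variance at most $C/\epsilon$. The left side therefore has second moment at most $CN/\epsilon$. Dividing by $N^2$ and using the bias bound of Theorem 3 completes the proof. ∎
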